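# Lower Bounds for Comparison Sorting in Networks with Given Girth or Flux

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leighton and Rao showed that a bounded-degree $n$-node network with flux $\alpha$ can route any permutation in $O(R)$ steps, where $R=(\log n)/\alpha$. Such a network can therefore sort in $O(R\log n)$ steps. We determine how far comparison algorithms can improve the second bound. If an edge carries $B\le n$ keys per step, and $\alpha$ lies between $n^{-1/2}$ and a small constant, the worst-case sorting time over these networks is $\Theta(R\log n/\log(BR))$.

We also show that large girth is by itself an obstacle to sorting. On *every* bounded-degree network of girth $\Omega(\log n)$, comparison sorting takes $\Omega(\log n\log\log n)$ steps when $B$ is polylogarithmic, and some such network attains this order. Sorting in $O(\log n)$ steps on any of these networks requires $B=n^{\Omega(1)}$. Thus sorting is harder than routing on explicit expanders. The lower bounds hold for randomized, adaptive algorithms that copy keys and have free global control. They hold even for deciding whether two of the keys are equal.

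**Key Words and Phrases:** comparison sorting, element distinctness, expanders, flux, girth, hub labels, lower bounds, routing

## 1. Introduction

This paper compares the time that a network needs to sort with the time that it needs to route. The question comes from Section 3.17 of Leighton and Rao [1999], where multicommodity flow is used to sort on an arbitrary bounded-degree network.

**1.1. Flux and Routing.** The *flux* of an $n$-node graph $H=(V,E)$ is the minimum of $|\langle U,\bar U\rangle|/\min(|U|,|\bar U|)$ over all cuts. Its *girth* is the length of its shortest cycle. Logarithms are to base 2, and $n$ is always assumed to exceed a suitable constant.

Suppose that $H$ has bounded degree and flux at least $\alpha$, and put $R=(\log n)/\alpha$. We use two results from Sections 3.16 and 3.17 of Leighton and Rao [1999]. The first also relies on Leighton et al. [1994].

- **(R1)** Any permutation can be routed off-line in $O(R)$ steps, with one packet per edge per step.
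- **(R2)** All pairs of nodes can be joined by paths of length $O(R)$ so that $O(nR)$ paths pass through any node.

Using (R1) to emulate a sorting network of depth $O(\log n)$ [Ajtai et al. 1983], one can sort on $H$ in $O(R\log n)$ steps. We ask how much of the extra factor $\log n$ is necessary.

**1.2. Comparison Algorithms.** Each node starts with one key. Let $K_\tau(v)$ be the set of keys that node $v$ holds after $\tau$ steps. In one step, a node may receive copies of any keys held by its neighbors. Nothing is ever erased. Two keys *meet* when some node holds both.

A global controller learns the outcome of comparing two keys as soon as they meet. It chooses every transmission, using these outcomes and random bits. The algorithm *sorts* if, for every input of distinct keys, the controller names their order with probability at least $2/3$. The keys need not be moved into that order. The algorithm *tests distinctness* if, for every input, it decides with probability at least $2/3$ whether two keys are equal. Running times are worst-case.

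An algorithm has *load* $M$ if no node ever holds more than $M$ keys. It has *bandwidth* $B$ if at most $B$ keys cross an edge in each direction per step. With maximum degree $d$, a $T$-step algorithm of bandwidth $B$ has load at most $1+dBT$. The model includes comparator networks, sample sort and merge sort, with all control messages free. It excludes hashing and other access to the bits of a key.

**1.3. Prior Work on Sorting in Networks.** Some bounded-degree networks sort in $O(\log n)$ steps [Leighton 1985; Reif and Valiant 1987]. The standard lower bounds use diameter, bisection width, or the number of comparisons. On a bounded-degree expander, none of these exceeds $O(\log n)$.

Larger bounds are known for restricted comparator networks. Plaxton and Suel proved a depth bound of $\Omega(\log^2 n/\log\log n)$ for networks based on the shuffle [1994], and of $\Omega(\log n\log\log n/\log\log\log n)$ for shuffle-unshuffle networks [2000]. Such bounds need not extend to general algorithms: the same topologies admit randomized sorting in $O(\log n)$ steps [Leighton and Plaxton 1998]. For comparator networks on bounded-degree expanders, Banerjee et al. [2016] give the bounds $\Omega(\log n)$ and $O(\log^3 n)$. The routing theorem of Nenadov [2022] improves the latter to $O(\log^2 n)$ for strong spectral expanders.

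When there is no network, sorting with $Mn$ comparisons per round takes $\Omega(\log n/\log(2M))$ rounds, even on average [Alon and Azar 1988]. In effect, we show that many network steps may accomplish no more than a constant number of such rounds. We know of no published superlogarithmic lower bound for general comparison algorithms on a network that routes in logarithmic time.

**1.4. Our Results.** We prove a lower bound for arbitrary networks and derive two tight results from it.

The first concerns girth. On any network of girth at least $g\ge401$, comparison sorting with load $M$ needs more than
$$\frac{g}{800}\,\log\frac{\log n}{140\log(Mg\log n)}$$
steps. For logarithmic girth and polylogarithmic load, this is $\Omega(\log n\log\log n)$. We construct networks on which this order is attained in the model of Section 1.2. The lower bound applies to the Ramanujan graphs of Lubotzky et al. [1988], which route in $O(\log n)$ steps.

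The second concerns flux. Let $n^{-1/2}\le\alpha\le\kappa$, where $\kappa$ is an absolute constant, and let $1\le B\le n$. The worst-case time for comparison sorting with bandwidth $B$, over bounded-degree networks of flux at least $\alpha$, is
$$\Theta\!\left(\frac{R\log n}{\log(BR)}\right).$$
At bandwidth one, the bound $O(R\log n)$ can thus be improved by a factor of $\Theta(\log R)$ and by no more. Raising the bandwidth to any fixed power of $R$ gains only a constant factor.

**1.5. Organization of the Paper.** Section 2 proves the general bound. Section 3 applies it to girth and flux and gives the matching upper bounds. Section 4 lists open questions.

## 2. A Lower Bound for Arbitrary Networks

**2.1. Hubs.** Define $\lambda(s,t)$ to be the least integer with the following property. For every set $S$ of at most $s$ nodes, there are *labels* $L(u)\subseteq V$, for $u\in S$, of size at most $\lambda(s,t)$, such that every path of at most $t$ edges with ends $u,u'\in S$ contains a node of $L(u)\cap L(u')$. We call such a node a *hub* of the path. Paths of length zero are included.

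This is a variant of the 2-hop labels of Cohen et al. [2003], and is related to the weak coloring numbers of Kierstead and Yang [2003]. Here the labels may depend on $S$, and they must cover all short paths.

**THEOREM 1.** *Let $H$ be any $n$-node network. Let $M$, $t_1,\dots,t_r$ and $b_0>b_1>\dots>b_r$ be positive integers such that $2^{b_0}\le n$, $2^{b_r}\ge M\log^2n$, and*
$$b_{i-1}-b_i\ \ge\ 6\log\bigl(M\cdot\lambda(4^{b_{i-1}},2t_i)\cdot\log n\bigr)\qquad(1\le i\le r).\tag{1}$$
*Then no comparison algorithm of load $M$ sorts or tests distinctness in $t_1+\dots+t_r$ steps.*

Informally, $b_i$ bits of the rank of a typical key are still unknown after $i$ phases. Useful comparisons involve keys of similar rank, and these keys occupy a small set of nodes. Hubs for that set limit the comparisons that the next phase can make.

**2.2. Proof of the Lower Bound.** Call two keys *consecutive* if their ranks differ by one.

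**LEMMA 2.** *Suppose that, on a uniformly random order, the expected number of consecutive pairs that meet is at most $n/10$. Then the algorithm neither sorts nor tests distinctness.*

PROOF. With probability at least $4/5$, at most $n/2$ consecutive pairs meet. In that case there are at least $n/5$ disjoint consecutive pairs that do not meet. For fixed random bits, exchanging the values within any subset of these pairs leaves the run unchanged. The run is therefore shared by at least $2^{n/5}$ orders, and its output is correct for at most one. So the probability of sorting is at most $1/5+2^{-n/5}$.

For distinctness, alter a random order by making one uniformly chosen consecutive pair equal. The run changes only if that pair meets, which has probability less than $1/3$. The algorithm cannot succeed with probability $2/3$ on both distributions. □

**LEMMA 3.** *Let $J$ be a graph whose degrees sum to at most $D$. Some vertices have fixed colors. The others, called free, receive independent uniform colors from a set of size $q$. The probability that at least $2m$ free vertices have a neighbor of their own color is at most $(eD/(qm))^m$.*

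PROOF. Suppose the event occurs. Take a spanning forest of the graph of monochromatic edges, and a bipartition of this forest. One side contains a set $U$ of $m$ free vertices, each having a neighbor of its own color outside $U$.

For a fixed $U$, and fixed colors outside $U$, this has probability at most $\prod_{x\in U}\deg(x)/q$. Summing over $U$ gives at most $(D/q)^m/m!\le(eD/(qm))^m$. □

Now fix the algorithm's random bits. Give the keys independent uniform values in $[0,1)$, written in binary. Set
$$m=\lceil n/\log^2n\rceil,\qquad j_i=\lceil\log n\rceil-b_i,\qquad \tau_i=t_1+\dots+t_i.$$
An *$i$-class* consists of all keys with a given string of $j_i$ leading bits.

Let $X_0=\emptyset$. Let $X_i$ consist of $X_{i-1}$ and all keys that have met another key of their own $i$-class by time $\tau_i$. The *record* $\mathcal F_i$ consists of the first $j_i$ bits of every key, the set $X_i$, and the full values of the keys in $X_i$.

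The next lemma is a deferred-decision argument. Wang [2026] uses a similar one to bound the movement cost of sorting.

**LEMMA 4.** *The record $\mathcal F_i$ determines the run through time $\tau_i$. Conditioned on $\mathcal F_i$, all unrecorded bits are independent and uniform.*

PROOF. Two keys that have met by time $\tau_i$ either differ in their first $j_i$ bits or both belong to $X_i$. Changing unrecorded bits does not affect their comparison. By induction on time, it changes neither the run through time $\tau_i$ nor the sets $X_1,\dots,X_i$.

Hence, for each fixed set $X$, the event $X_i=X$ depends only on the first $j_i$ bits of all keys and the values of the keys in $X$. The other bits are independent of these data. □

The main step is to show that a phase adds few keys to the record.

**LEMMA 5.** *Condition on a record $\mathcal F_{i-1}$ in which every $(i-1)$-class has at most $2^{b_{i-1}+1}$ keys. Then $|X_i\setminus X_{i-1}|\le3m$ with probability at least $1-2^{-m}$.*

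PROOF. Write $b=b_{i-1}$, $\tau=\tau_{i-1}$, $t=t_i$, $\lambda=\lambda(4^b,2t)$, and $q=2^{b-b_i}$. In this proof, "class" means $(i-1)$-class. The *color* of a key is the string of its bits in positions $j_{i-1}+1,\dots,j_i$. By Lemma 4, the sets $K_\tau(v)$ are fixed, and the keys outside $X_{i-1}$ have independent colors, uniform among $q$ possibilities.

For a class $C$, let $S_C$ be the set of nodes holding a key of $C$ at time $\tau$. Then $\sum_C|S_C|\le Mn$. Call $C$ *scattered* if $|S_C|>4^b$. The number of keys in scattered classes is at most
$$\frac{Mn}{4^b}\,2^{b+1}\le\frac{Mn}{2^{b_r}}\le m.\tag{2}$$

For each remaining class $C$, fix labels $L_C$ of size at most $\lambda$ for the set $S_C$ and paths of length at most $2t$. For each node $z$, define
$$A(C,z)=\{x\in C:\ x\in K_\tau(u)\text{ and }z\in L_C(u)\text{ for some }u\in S_C\}.$$
These sets are fixed by the conditioning, and
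$$\sum_{C,z}|A(C,z)|\le\lambda Mn.\tag{3}$$
Also let $Y(C,z)=C\cap K_{\tau+t}(z)$. This set is random and has at most $M$ elements.

We claim that if $x,y\in C$ have met by time $\tau+t$, then for some $z$,
$$x,y\in A(C,z)\quad\text{and}\quad\{x,y\}\cap Y(C,z)\ne\emptyset.\tag{4}$$
Let $v$ hold both keys. Tracing the copy of $x$ backward gives a walk of at most $t$ edges from $v$ to a node $u$ with $x\in K_\tau(u)$. Every node of this walk holds $x$ at time $\tau+t$. There is a corresponding walk for $y$, ending at a node $u'$. The union of the walks contains a path from $u$ to $u'$ of at most $2t$ edges. A hub $z$ of this path belongs to $L_C(u)\cap L_C(u')$ and lies on one of the walks. This proves (4).

Put $W=2\lambda M^2\log^3n$. Call $(C,z)$ *heavy* if $|A(C,z)|>W$, and *light* otherwise. By (3), there are at most $\lambda Mn/W$ heavy pairs. A *guess* assigns to each heavy pair a set $Y'(C,z)\subseteq C$ of at most $M$ keys. The number of guesses is at most
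$$(n^{2M})^{\lambda Mn/W}=2^{n/\log^2n}\le2^m.$$

Each guess defines a graph $J$ on the keys. For a light pair, join every two keys of $A(C,z)$. For a heavy pair, join each key of $A(C,z)$ to each different key of $Y'(C,z)$. Since $2M\le W$, inequality (3) bounds the degree sum by $D=\lambda MnW$. By (1),
$$\frac{eD}{qm}\le\frac{2e\lambda^2M^3\log^5n}{(M\lambda\log n)^6}\le\frac14.$$
Apply Lemma 3 to each guess and take a union bound. With probability at least $1-2^m4^{-m}$, every one of the graphs $J$ has fewer than $2m$ keys outside $X_{i-1}$ with a neighbor of their own color.

In every run, one guess agrees with the actual sets $Y(C,z)$. By (4), its graph contains every pair of keys that meet and lie in the same nonscattered class. So a key of $X_i\setminus X_{i-1}$ either lies in a scattered class or has a neighbor of its own color in that graph. Adding (2) finishes the proof. □

PROOF OF THEOREM 1. The size of an $i$-class is binomial, with mean in $(2^{b_i-1},2^{b_i}]$. It exceeds $2^{b_i+1}$ with probability at most $e^{-(\log^2n)/6}$. There are at most $4n$ classes over all levels, and $r\le\log n$. Lemma 5 therefore gives $|X_r|\le3m\log n$ with probability $1-o(1)$.

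A consecutive pair that meets either lies in $X_r$ or straddles two $r$-classes. There are at most $|X_r|+2^{j_r}$ such pairs, which is $O(n/\log n)$ on the event above. Their expected number is thus $o(n)$, uniformly in the random bits, and Lemma 2 applies. □

## 3. Applications to Girth and Flux

**3.1. Networks with Large Girth.** The first application needs no assumption about degrees or expansion.

**THEOREM 6.** *Let $H$ have girth at least $g\ge401$. A comparison algorithm of load $M$ that sorts or tests distinctness on $H$ takes more than*
$$\frac{g}{800}\,\log\frac{\log n}{140\log(Mg\log n)}$$
*steps.*

A walk is *nonbacktracking* if it never immediately reverses an edge. Small subgraphs of $H$ have few such walks, and this gives small labels.

**LEMMA 7.** *If the girth exceeds $2\gamma$, and $1\le t\le\gamma$ are integers, then*
$$\lambda(s,t)\le(t+1)^2(2s^2t)^{t/\gamma}.$$

PROOF. Let $|S|\le s$, and let $F$ be the union of the paths of at most $t$ edges with both ends in $S$. Two nodes are joined by at most one nonbacktracking walk of length at most $\gamma$. Hence $F$ has at most $s^2t$ nodes.

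In the rest of the proof, all walks are nonbacktracking walks in $F$. Cutting a walk into pieces of length at most $\gamma$ shows that at most $(s^2t)^{\lceil h/\gamma\rceil}$ walks of length $h$ start at any node. Give such a walk weight $\theta^h$, where $\theta=(2s^2t)^{-1/\gamma}$. The total weight $\psi(u)$ of the walks starting at $u$, including the walk of length zero, is then finite and positive.

Call a walk from $u$ of length at most $t$ *likely* if the walks having it as an initial segment weigh at least $\theta^t\psi(u)/(t+1)$ in total. There are at most $(t+1)\theta^{-t}$ likely walks of each length. Let $L(u)$ be the set of their last nodes. Then $|L(u)|\le(t+1)^2\theta^{-t}$, as required.

Consider a path $v_0,\dots,v_h$ with $h\le t$ and both ends in $S$. Let $a_i$ be the total weight of the walks from $v_i$ that do not begin with an edge of this path. Choose $j$ to maximize $a_j$. Classifying the walks from $v_0$ by how far they follow the path gives
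$$\psi(v_0)=\sum_{i=0}^h\theta^ia_i\le(t+1)a_j.$$
The walks beginning with $v_0,\dots,v_j$ weigh at least $\theta^ja_j\ge\theta^t\psi(v_0)/(t+1)$. So $v_j\in L(v_0)$. The numbers $a_i$ do not depend on the direction of the path, so the same argument gives $v_j\in L(v_h)$. □

PROOF OF THEOREM 6. Put $\Lambda=\log(Mg\log n)$. We may assume that $\log n>140\Lambda$. Let $\gamma=\lfloor(g-1)/2\rfloor$ and $t=\lfloor\gamma/200\rfloor$, so that $t\ge g/800$. Lemma 7 gives $\lambda(4^b,2t)\le g^32^{b/25}$. For $b\ge70\Lambda$, it follows that
$$6\log\bigl(M\cdot\lambda(4^b,2t)\cdot\log n\bigr)\le18\Lambda+\frac{6b}{25}\le\frac b2.$$

Let $b_0$ be the largest power of two not exceeding $\log n$. Set $b_i=b_0/2^i$ and $t_i=t$, and let $r$ be the last index with $b_r\ge35\Lambda$. The hypotheses of Theorem 1 hold, and $r>\log(\log n/(140\Lambda))$. □

**COROLLARY 8.** *On bounded-degree networks of girth $\Omega(\log n)$, comparison sorting with polylogarithmic bandwidth takes $\Omega(\log n\log\log n)$ steps. Comparison sorting in $O(\log n)$ steps requires bandwidth $n^{\Omega(1)}$. Both statements also hold for testing distinctness.*

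PROOF. We may assume that the running time $T$ is at most $\log^2n$. Apply Theorem 6 with $g=\Theta(\log n)$ and $M=O(BT)$. □

Lubotzky et al. [1988] construct 6-regular bipartite graphs with constant flux and logarithmic girth, in a sequence of sizes whose consecutive ratios are bounded. We call them *LPS graphs*. By (R1) and Corollary 8, they are explicit networks on which comparison sorting is asymptotically slower than routing.

**3.2. A Fast Network with Large Girth.** Girth alone cannot give more than the factor $\log\log n$.

**THEOREM 9.** *For infinitely many $n$, there is a bounded-degree $n$-node network of girth $\Omega(\log n)$ on which a randomized comparison algorithm, with global control and polylogarithmic load and bandwidth, sorts in $O(\log n\log\log n)$ steps.*

PROOF. We run sample sort, in the manner of Reif and Valiant [1987], on covers of butterflies.

*The network.* Let $g$ be a large power of two, and put $N=2^g$. For each $b\in\{g/2,g/4,\dots,1\}$, take an LPS graph $Q_b$ with $2^b\le|Q_b|=O(2^b)$. Color its edges so that each of six colors forms a perfect matching.

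The $b$-dimensional butterfly has nodes $(i,w)$, where $0\le i\le b$ and $w\in\{0,1\}^b$. It joins $(i-1,w)$ to $(i,w')$ when $w$ and $w'$ agree outside position $i$. Color its edges properly with four of the six colors.

Define $\Gamma_b$ on the pairs $(p,y)$, where $p$ is a butterfly node and $y\in Q_b$. Join $(p,y)$ to $(p',y')$ when $pp'$ and $yy'$ are edges of the same color. A cycle of $\Gamma_b$ projects to a closed nonbacktracking walk in $Q_b$, so $\Gamma_b$ has girth $\Omega(b)$. Call its nodes *switches*. Replace each edge by a path of $g/b$ edges, and take $N/4^b$ copies of the result.

There are $\Theta(Ng)$ switches in all. Take one more LPS graph $Q$, with $\Theta(Ng)$ nodes, and join each switch to a separate node of $Q$ by a path of $g$ edges. The resulting network has bounded degree, $n=\Theta(Ng^2)$ nodes, and girth $\Omega(g)$.

*Moving keys.* Suppose that each key has a set of terminals, one of which holds it, and that each node is a terminal for $g^{O(1)}$ keys. We claim that every terminal can receive its keys in $O(g)$ steps, with $g^{O(1)}$ additional load.

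Connect each node to $Q$ along its joining path, first moving to an end of its subdivided edge if necessary. These access paths have length $O(g)$, and $O(g)$ of them pass through any node. Send each key to an independent uniform node of $Q$, and from there to all its terminals, using the access paths and the paths of (R2). The expected number of distinct keys visiting a node is $g^{O(1)}$. Different keys behave independently, so the claim follows from a Chernoff bound. Here and below, the failure probability is $n^{-\omega(1)}$.

*The algorithm.* There is one round for each $b$, in decreasing order. Before round $b$, the keys form $N/4^b$ known intervals of the sorted order, called *buckets*. Each has at most $4^bP$ keys. Initially $P=\lceil n/N\rceil=\Theta(g^2)$. Each round multiplies $P$ by 5, so $P=g^{O(1)}$ throughout.

Sample each key independently with probability $2^{-b}$. With high probability, every interval of $2^bP$ keys contains between $P/2$ and $2P$ sampled keys. A bucket then has at most $2^{b+1}P$ sampled keys. Bring together every two sampled keys of the same bucket, spreading these $O(NP^2)$ meetings evenly over the nodes. The controller now knows the order of each sample.

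In each bucket, take the sampled keys of ranks $2P,4P,\dots,(2^b-1)2P$ within the sample as splitters. Treat missing splitters as $+\infty$. They define $2^b$ parts, numbered in order by $b$-bit strings. Each part has at most $2P$ sampled keys, and hence at most $5\cdot2^bP$ keys.

Assign each bucket its own copy of $\Gamma_b$. To each switch $((i,w),y)$ with $i<b$, send the splitter that decides bit $i+1$ of a part number beginning with $w_1\cdots w_i$. Send each key to an independent uniform switch at level 0 of its copy. The key then crosses the levels in $g$ steps, setting one bit of $w$ after each comparison. This identifies its part.

At level $i$, a key is uniformly distributed over the switches that match the first $i$ bits of its part number, because each color acts bijectively on $Q_b$. There are at least $4^b/2^i$ such switches. At most $5P\cdot4^b/2^i$ keys have this prefix. By a Chernoff bound, the crossing adds $O(P)$ load to each node.

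The parts are the buckets of the next round. After round $b=1$, each part has $g^{O(1)}$ keys and is gathered at a separate node. The total time is $O(g\log g)$. The algorithm stops without an answer if it would exceed its load bound. No key needs to cross an edge twice in the same direction, so the bandwidth is at most the load. □

**3.3. A Bad Example for Every Flux and Bandwidth.** We now construct networks whose labels stay small even for sets of polynomial size.

**THEOREM 10.** *There is a constant $\kappa>0$ with the following property. For $n^{-1/2}\le\alpha\le\kappa$ and $R=(\log n)/\alpha$, there is an $n$-node network of maximum degree 3 and flux at least $\alpha$ on which every comparison algorithm of load $M$ that sorts or tests distinctness takes*
$$\Omega\!\left(\frac{R\log n}{\log(MR)}\right)$$
*steps. For algorithms of bandwidth $B$, the same bound holds with $B$ in place of $M$.*

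**LEMMA 11.** *Let $F$ be a graph in which every set of $p$ nodes spans at most $(1+1/k)p$ edges, and let $t\le k/6$. Then $F$ has labels of size at most $4t+1$ that provide a hub for every path of at most $t$ edges.*

PROOF. We use a fractional version of the orientations of Hakimi [1965]. Let each edge supply one unit to its endpoints, and let each node absorb at most $1+1/k$ units. The hypothesis is the cut condition for this single-commodity flow problem. There are therefore numbers $f(u,v)\ge0$ such that $f(u,v)+f(v,u)=1$ on every edge and $\sum_vf(u,v)\le1+1/k$ at every node. For each edge $uv$,
$$\sum_{w\ne u}f(v,w)\le f(u,v)+\frac1k.\tag{5}$$

Call a directed path *steep* if $f>1/3$ on each of its steps. Let $L(u)$ be the set of last nodes of the steep paths from $u$ with at most $t$ edges, including $u$ itself.

Let $\sigma_i$ be the sum, over steep paths from $u$ with $i$ edges, of the value of $f$ on the last step. Then $\sigma_1\le1+1/k$, and (5) gives $\sigma_{i+1}\le(1+3/k)\sigma_i$. Hence $\sigma_i\le e^{1/2}<5/3$ for $i\le t$. There are thus at most four steep paths of each positive length up to $t$, and $|L(u)|\le4t+1$.

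Given a path $v_0,\dots,v_h$ with $h\le t$, let $v_0,\dots,v_j$ be its longest steep initial segment. If $j<h$, then $f(v_j,v_{j+1})\le1/3$. By (5), $f(v_i,v_{i+1})\le1/3+t/k\le1/2$ for $j\le i<h$. So $v_h,\dots,v_j$ is also steep, and $v_j$ is a hub. □

**LEMMA 12.** *With probability $1-o(1)$, a random 3-regular graph on $N$ nodes, $N$ even, has flux $\Omega(1)$ and satisfies $\lambda(N^{1/3},t_0)\le4t_0+1$, where $t_0=\lfloor(\log N)/180\rfloor$.*

PROOF. The flux bound is due to Bollobás [1988]. For the labels, we use the standard first-moment calculation in the pairing model. A random pairing gives a simple graph with probability bounded away from zero [Bollobás 1980], so it suffices to work in that model.

Put $k=(\log N)/30$. For $p\le\sqrt N$, let $h$ be the least integer exceeding $(1+1/k)p$. Then $h\ge p+1/2+p/(2k)$. A given set of $p$ nodes spans at least $h$ edges with probability at most $\binom{3p}{h}(2p/N)^h$, as one sees by choosing one point from each edge and exposing its partner. The probability that some such set exists is at most
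$$\sum_{p\le\sqrt N}\Bigl(\frac{eN}{p}\Bigr)^p8^p\Bigl(\frac{2p}{N}\Bigr)^h\le\Bigl(\frac2{\sqrt N}\Bigr)^{1/2}\sum_{p\ge1}\Bigl[16e\Bigl(\frac2{\sqrt N}\Bigr)^{1/(2k)}\Bigr]^p.$$
For large $N$, the bracket is at most $16e/2^7<1/2$. The bound is therefore $o(1)$.

If $|S|\le N^{1/3}$, at most $3\cdot2^{t_0}|S|\le\sqrt N$ nodes lie within distance $t_0$ of $S$. Apply Lemma 11 to the subgraph that they induce. □

PROOF OF THEOREM 10. Given an integer $1\le\ell\le\sqrt n$, let $N$ be the largest even integer with $N+\frac32N(\ell-1)\le n$. Then $N\ge\sqrt n/2$. Take a graph $H_0$ as in Lemma 12. Replace each edge by a path of $\ell$ edges, called a *link*, and lengthen one link so that there are exactly $n$ nodes. Every link of the resulting network $H$ has between $\ell$ and $4\ell$ edges.

*Flux.* Consider a cut with $c$ edges, and let $U$ be a side containing at most half the nodes of $H_0$. Since $H_0$ has constant flux, $U$ contains $O(c)$ of these nodes. Every node of $U$ lies on a link that either contains a cut edge or has both ends in $U$. There are $O(c)$ such links, so $|U|=O(c\ell)$. Thus $H$ has flux at least $\kappa/\ell$, for an absolute constant $0<\kappa\le1$. Choose $\ell=\lfloor\kappa/\alpha\rfloor$. Then the flux is at least $\alpha$, and $\ell t_0=\Theta(R)$.

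*Labels.* Let $|S|\le n^{1/7}$. Choose a link containing each $u\in S$. The ends of these links form a set of at most $N^{1/3}$ nodes of $H_0$, which we label by Lemma 12. Let $L(u)$ consist of the nodes of its link and the labels of the two ends of that link.

Consider a path of at most $\ell t_0$ edges from $u\in S$ to $u'\in S$. If it avoids the nodes of $H_0$, it lies inside one link, and $u$ is a hub. Otherwise, its first and last nodes in $H_0$ are ends of the links chosen for $u$ and $u'$. The part between them comes from a path of at most $t_0$ edges in $H_0$, whose hub serves. Hence
$$\lambda(n^{1/7},\ell t_0)\le\lambda^*:=4\ell+8t_0+3=O(R).$$

*Time.* Put
$$t=\lfloor\ell t_0/2\rfloor,\qquad b_0=\lfloor(\log n)/14\rfloor,\qquad a=\lceil6\log(M\lambda^*\log n)\rceil=O(\log(MR)).$$
If $b_0\ge3a$, apply Theorem 1 with $t_i=t$, $b_i=b_0-ia$, and $r=\lfloor b_0/a\rfloor-1\ge b_0/(3a)$. The running time exceeds $rt$, which has the stated order.

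If $b_0<3a$, then $\log(MR)=\Omega(\log n)$, and it suffices to rule out $t$ steps. In that time, a key can meet only the $O(\ell2^{t_0})=o(n)$ keys that start within distance $\ell t_0$ of it. A given pair is consecutive with probability $2/n$. So $o(n)$ consecutive pairs meet in expectation, and Lemma 2 applies.

Finally, an algorithm of bandwidth $B$ that takes at most $R\log n$ steps has load $M=O(BR\log n)$. Since $R\ge\log n$, we have $\log(MR)=O(\log(BR))$. □

**3.4. A Matching Algorithm for Every Flux and Bandwidth.** The upper bound combines known tools. For bandwidth one, it has the same form as the deterministic routing bound of Meyer auf der Heide and Scheideler [1996].

**THEOREM 13.** *Let $H$ have bounded degree and flux at least $\alpha$, where $n^{-1/2}\le\alpha\le1$. Put $R=(\log n)/\alpha$, and let $1\le B\le n$. After off-line preprocessing of $H$, a deterministic comparison algorithm of bandwidth $B$ sorts in $O(R\log n/\log(BR))$ steps. It needs no controller and delivers the key of rank $i$ to the $i$th node.*

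PROOF. For $2\le k\le n$, there is a sorting network with $O(\log n/\log k)$ layers, each of which sorts disjoint groups of at most $k$ wires [Chvátal 1992]. Take $k=\max(B,\lceil R\rceil)$, and identify the wires with the nodes. It suffices to perform one layer in $O(R)$ steps.

If $k=B$, send each group to the node of its first wire, sort it there, and send the keys back in order. Each direction is a union of $B$ partial permutations. By (R1), these can be routed simultaneously in $O(R)$ steps.

Otherwise, cut a spanning tree into connected clusters with between $2k$ and $O(k)$ nodes, which is possible because the degree is bounded. Pack whole groups greedily into clusters, one key per node. A cluster that cannot accept another group is more than half full, so two batches accommodate all groups. For each batch, route the keys to their clusters by (R1). Gather the keys of each cluster at one node in $O(k)$ steps, sort each group there, and reverse the movements. □

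In particular, bandwidth $n^{\varepsilon}$ suffices for $O(\log n)$ steps on any bounded-degree expander, for every fixed $\varepsilon>0$. With Corollary 8, this shows that a bounded-degree expander of logarithmic girth can sort by comparisons in logarithmic time exactly when its bandwidth is $n^{\Omega(1)}$.

## 4. Remarks and Open Questions

Our lower bounds depend on the comparison model and do not apply to radix sorting or hashing. Within that model, two questions remain.

(1) How long does sorting take on the LPS graphs with bandwidth one?

Corollary 8 and Theorem 13 place the answer between $\Omega(\log n\log\log n)$ and $O(\log^2n/\log\log n)$. Polylogarithmic labels for sets of size $n^{\Omega(1)}$ and paths of length $\Omega(\log n)$ would show that the upper bound is correct.

(2) Can a bounded-degree network of logarithmic girth sort in $O(\log n\log\log n)$ steps with bandwidth one and no controller?

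Theorem 9 matches the lower bound in the model where that bound is proved, but it uses both global control and polylogarithmic bandwidth.
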